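\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\nnz}{\mathrm{nnz}}

\title{Fast Oblivious $\ell_1$-Subspace Embeddings of Optimal Distortion,\\ With Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the smallest distortion of a linear oblivious $\ell_1$-embedding of $d$-dimensional subspaces into $\R^r$. For constant failure probability, large $d$ and every $r\ge 2d$, it is
\[
1+\Theta\left(\frac{d}{\ln(r/d)}\right).
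\]
So $2d$ rows give distortion $O(d)$, $d^{1+\eta}$ rows give $O(d/\ln d)$, and distortion $1+\varepsilon$ takes $\exp(\Theta(d/\varepsilon))$ rows. Both the upper and the lower bound improve on earlier work. A matrix of independent Cauchys attains the bound. We also give: (i) an embedding into any $r\ge Cd$ dimensions whose distortion is optimal up to a constant factor and which is applied to $A$ in time $O(\nnz(A)+d^3\ln d)$; (ii) the optimal distortion in $\ell_p$, up to a constant factor, for $1<p<2$.
\end{abstract}

\section{Introduction}

Robust regression and related tasks see a tall data matrix $A\in\R^{n\times d}$ only through the norm $x\mapsto\norm{Ax}_1$. Such a task can be run on a short sketch $\tilde A\in\R^{r\times d}$, provided that
\begin{equation}\label{eq:embed}
\norm{Ax}_1\le\norm{\tilde Ax}_1\le\kappa\norm{Ax}_1\qquad\text{for all }x\in\R^d.
\end{equation}
Here $r$ is the embedding dimension and $\kappa$ is the distortion. For streamed or distributed data one wants $\tilde A=\Pi A$, with $\Pi$ drawn before $A$ is seen. In $\ell_2$, $O(d)$ rows give constant distortion. In $\ell_1$ the known options are much weaker.
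\begin{itemize}\itemsep0pt
\item \emph{Dense Cauchy projection.} Sohler and Woodruff \cite{SW} fill $\Pi$ with independent Cauchys and get $r,\kappa\in O(d\ln d)$.
\item \emph{Sparse Cauchy projection plus an $\ell_2$-embedding.} Wang and Woodruff \cite{WW} get the same bounds with a sparse $\Pi$, and get $\kappa\in O(d)$ with $r\in O(d^{1+\eta})$. Magdon-Ismail and Gittens \cite[Theorem 2.3]{MG} substitute a nonlinear $\ell_2$-embedding and get $\kappa\in O(d\ln d/\ln\ln d)$ with $r\in O(d\ln^{1+\eta}d)$.
\item \emph{Multilevel subsampling.} Li, Woodruff and Yasuda \cite{LWY} get $\kappa=1+\varepsilon$, with failure probability $\delta$, from $r=\exp(\tilde O(d/(\varepsilon\delta)))$ rows.
\end{itemize}
The best lower bound we know of is $\kappa\in\Omega(d/\ln^2r)$ for large $n$ \cite{WW}. For $r=\mathrm{poly}(d)$ this leaves a gap of at least $\ln^2d$. For constant distortion it leaves $r$ anywhere between $\exp(\Omega(\sqrt d))$ and $\exp(\tilde O(d))$.

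We close these gaps. The upper bounds come from one observation. Let $\Pi$ be a Cauchy matrix divided by $r$. It stretches a typical vector by about $\frac2\pi\ln r$. The usual analysis adds this stretch over the $d$ vectors of a basis, and so bounds the dilation by $d\ln r$. But $\frac2\pi\ln r$ is a mean, shared by every vector, and only the fluctuation around it depends on $d$. We show that with constant probability
\begin{equation}\label{eq:additive}
\norm{\Pi Ax}_1=\left(\tfrac2\pi\ln r\pm O(d)\right)\norm{Ax}_1\qquad\text{for all }x\in\R^d.
\end{equation}
We also show that every vector is stretched by $\Omega(\ln(r/d))$. The two estimates give the distortion in the abstract. Our lower bounds say that no linear oblivious map does better.

\subsection{Notation}

We write $[k]=\{1,\ldots,k\}$, and $\nnz(A)$ for the number of nonzeros in $A$. For a matrix, $\norm{\cdot}_1$ is the entrywise norm. A sketching matrix $\Pi\in\R^{r\times n}$ has columns $\pi_1,\ldots,\pi_n$. Always $1\le p<2$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. Subscripted constants are fixed. Runtimes count arithmetic operations.

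\section{Our Results}

\subsection{Optimal Oblivious $\ell_1$-Subspace Embeddings}

\begin{definition}[Oblivious Embedding]
A random matrix $\Pi\in\R^{r\times n}$ is a $(d,\kappa,\delta)$-embedding for $\ell_p$ if, for every subspace $V\subseteq\R^n$ of dimension at most $d$, with probability at least $1-\delta$,
\[
\norm{y}_p\le\norm{\Pi y}_p\le\kappa\norm{y}_p\qquad\text{for all }y\in V.
\]
\end{definition}

\begin{theorem}[Optimal $\ell_1$-Distortion]\label{thm:main}
Let $r\ge2d$ and $0<\delta\le\frac1{10}$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\delta\ge e^{-5\sqrt{rd}}$. For every $n$, an $r\times n$ matrix of independent standard Cauchys, times a scalar that depends only on $(d,r,\delta)$, is a $(d,\kappa,\delta)$-embedding for $\ell_1$ with
\[
\kappa\le1+\frac{Cd}{\delta\ln(r/d)}.
\]
\item Suppose $d/\delta\ge10^5$ and $n\ge(r/\delta)^C$. Every $r\times n$ $(d,\kappa,\delta)$-embedding for $\ell_1$ has
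\[
\kappa\ge1+\frac{cd}{\delta\ln(r/d)}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Comments.}
The hypothesis of (i) always allows $\delta=\frac1{100}$. For this $\delta$, fixed $\eta>0$ and $0<\varepsilon<1$, the theorem compares with earlier work as follows.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
& Earlier upper bound & Earlier lower bound \cite{WW} & Theorem \ref{thm:main}\\
\hline
$\kappa$ for $r=2d$ & -- & $\Omega(d/\ln^2d)$ & $\Theta(d)$\\
$\kappa$ for $r=\Theta(d\ln d)$ & $O(d\ln d)$ \cite{SW} & $\Omega(d/\ln^2d)$ & $\Theta(d/\ln\ln d)$\\
$\kappa$ for $r=\Theta(d\ln^{1+\eta}d)$ & $O(d\ln d/\ln\ln d)$ \cite{MG} & $\Omega(d/\ln^2d)$ & $\Theta(d/\ln\ln d)$\\
$\kappa$ for $r=\Theta(d^{1+\eta})$ & $O(d)$ \cite{WW} & $\Omega(d/\ln^2d)$ & $\Theta(d/\ln d)$\\
$r$ for $\kappa=1+\varepsilon$ & $\exp(\tilde O(d/\varepsilon))$ \cite{LWY} & $\exp(\Omega(\sqrt d))$ & $\exp(\Theta(d/\varepsilon))$\\
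\hline
\end{tabular}
\end{center}
The condition $d/\delta\ge10^5$ is needed only to bound $\kappa-1$ rather than $\kappa$ (see Lemma \ref{lem:lowerA}). Part (ii) is about linear maps, so it does not cover sketches with nonlinear post-processing such as the one in \cite{MG}. Our own embeddings are linear. We have not optimized constants, and we make no claim about practical performance.

\medskip
A dense Cauchy matrix is slow to apply. At the cost of a constant factor, the same distortion is available in input-sparsity time.

\begin{theorem}[Fast Optimal $\ell_1$-Embedding]\label{thm:fast}
Let $d\ge2$ and $r\ge Cd$. For every $n$ there is a $(d,\kappa,\frac1{100})$-embedding $\Pi$ for $\ell_1$ with at most $r$ rows and
\[
\kappa\in O\left(1+\frac d{\ln(r/d)}\right),
\]
such that $\Pi A$ can be computed, in sparse form, in time $O(\nnz(A)+d^3\ln d)$. If $r\ge Cd^2$, then $\Pi$ has two nonzeros per column and the time is $O(\nnz(A))$.
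\end{theorem}

\paragraph{Comments.}
At both embedding dimensions treated in \cite[Theorem 2.3]{MG}, the distortion drops by a factor of order at least $\ln d$. With $O(d)$ rows, both the dimension and the distortion are of smaller order than in either part of that theorem. The construction has the two-block form introduced in \cite{WW}, an $\ell_2$-embedding stacked on a sparse Cauchy projection. The gain comes from the analysis and from the choice and scaling of the first block.

\subsection{Oblivious $\ell_p$-Subspace Embeddings}

\begin{theorem}[Optimal $\ell_p$-Distortion]\label{thm:lp}
Let $1\le p<2$, $r\ge2d$ and $e^{-5\sqrt{rd}}\le\delta\le\frac1{10}$. Put
\[
\kappa_*=\left(1+\frac d{\delta\ln(r/d)}\right)^{1/p}.
\]
A rescaled $r\times n$ matrix of independent symmetric $p$-stable variables is a $(d,C\kappa_*,\delta)$-embedding for $\ell_p$. If $n\ge(r/\delta)^C$, every $r\times n$ $(d,\kappa,\delta)$-embedding for $\ell_p$ has $\kappa\ge c\kappa_*$.
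\end{theorem}

\paragraph{Comments.}
For constant $\delta$ we get distortion $O(d^{1/p})$ with $2d$ rows. For $1<p<2$, the earlier bound was $O((d\ln d\ln\ln d)^{1/p})$ with $O(d\ln d)$ rows \cite{WY}. The earlier lower bound was $\Omega((d/\ln^2r)^{1/p})$ \cite{WW}.

\subsection{$\ell_1$-Application: Well-Conditioned Bases}

For a basis $U$ of the range of $A$, let $\alpha(U)=\norm U_1/\min_{\norm x_\infty=1}\norm{Ux}_1$.

\begin{corollary}[One-Pass Conditioning]\label{cor:basis}
Let $A$ have rank $d\ge2$. From one linear sketch with $O(d)$ rows, in total time $O(\nnz(A)+d^3\ln d)$, one can compute $T\in\R^{d\times d}$ such that $\alpha(AT^{-1})\in O(d^{2.5})$ with probability at least $0.99$.
\end{corollary}

\paragraph{Comments.}
Used in the sampling theorem \cite[Theorem 2.8]{MG}, this gives constant-accuracy coresets of size $O(d^{3.5})$, in place of $O(d^{3.5}\ln^{1.5}d)$. Lewis-weight sampling \cite{CP} still gives much smaller coresets when several passes are allowed.

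\section{Related Work}

\paragraph{Related work for oblivious embeddings.}
Stable projections were brought into sketching by Indyk \cite{In}, and used for subspaces in \cite{SW}. Faster versions followed in \cite{FCT,MM,WZ,WW,MG}. The sparse Cauchy projection is due to Meng and Mahoney \cite{MM}. Splitting rows into heavy and light ones, as we do for large $r$, comes from \cite{CW,MM}. Li, Woodruff and Yasuda \cite{LWY} already avoid a union bound for dilation, by tracking $\ell_1$-leverage scores through their multilevel sketch. For the Cauchy matrix itself, constant distortion was known only with $\exp(\exp(O(d)))$ rows \cite{WW}. If dilation need only be bounded at one vector, near-linear size suffices for a constant factor \cite{MOW}. Our lower bounds do not apply to that weaker guarantee.

\paragraph{Related work for non-oblivious embeddings.}
When the map may depend on $A$, constant distortion is possible with $O(d\ln d)$ rows \cite{Ta,CP}, and with $O(d)$ rows by recent work of Reis and Rothvoss \cite{RR}. Our proof of \eqref{eq:additive} borrows the main device of Talagrand \cite{Ta}: a Lewis basis, followed by symmetrization and the contraction principle. We apply it to the truncated rows of an oblivious sketch, so the basis is never computed. To bound the sketch from below we count large coordinates with a VC inequality, as in the small-ball method of Koltchinskii and Mendelson \cite{KM}.

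\paragraph{Related work for lower bounds.}
Lemma \ref{lem:lowerA} follows the plan of \cite{WW}: sparse test vectors constrain the column norms of $\Pi$, and then a Gaussian vector must shrink. We sum the constraints over all sparsity scales, with weights, which saves one logarithm. We also choose the Gaussian vector inside a subspace so that it avoids the largest columns, which turns $\ln r$ into $\ln(r/d)$. Lemma \ref{lem:lowerB} uses Cauchy test vectors. These were used for other lower bounds in \cite{LWY}.

\section{Proofs: Embeddings and Application}

\subsection{Preliminary Tools}

Let $X$ be the symmetric $p$-stable variable with $\E e^{itX}=e^{-|t|^p}$. For $p=1$ it is a standard Cauchy. We use these standard facts \cite{No}. For independent copies, $\sum_iy_iX_i\sim\norm y_pX$. The density of $X$ is at most $\frac12$. Also $\Prob[|X|^p>t]\le C/t$ for $t>0$, and $\Prob[|X|^p>t]\ge c/t$ for $t\ge1$. Define $g(t)=\E\min(|X|^p,t)$. For $t\ge1$,
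\begin{equation}\label{eq:g}
c\ln t\le g(t)\le1+C\ln t,\qquad\text{and for $p=1$,}\quad\tfrac2\pi\ln t\le g(t)\le1+\tfrac2\pi\ln t.
\end{equation}
The bounds for $p=1$ follow from $\E[|X|;|X|\le t]=\frac1\pi\ln(1+t^2)$ and $\Prob[|X|>t]=\frac2\pi\arctan\frac1t$.

We also use McDiarmid's inequality \cite{Mc}: if changing the $i$th of its independent arguments changes $F$ by at most $b_i$, then $\Prob[F-\E F>t]\le\exp(-2t^2/\sum_ib_i^2)$.

\begin{lemma}[Lewis Basis]\label{lem:lewis}
A $d$-dimensional subspace of $\R^n$ is the range of a matrix $A\in\R^{n\times d}$ whose rows $a_i$ satisfy $\sum_i\norm{a_i}_2^p=d$, and for which $\norm x_2\le\norm{Ax}_p$ for all $x$.
\end{lemma}
\begin{proof}
Lewis's theorem \cite{Le} (see also \cite{CP}) gives a basis whose nonzero rows satisfy $\sum_i\norm{a_i}_2^{p-2}a_ia_i\tr=I$. The trace gives the first claim. If $\norm x_2=1$, then $|a_i\tr x|\le\norm{a_i}_2$, so $1=\sum_i\norm{a_i}_2^{p-2}(a_i\tr x)^2\le\sum_i|a_i\tr x|^p$.
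\end{proof}

\begin{lemma}[Uniform Deviation]\label{lem:sym}
For independent random vectors $z_j\in\R^d$ with $\E\norm{z_j}_2^{2p}<\infty$,
\[
\E\sup_{\norm x_2\le1}\Big|\sum_j\big(|z_j\tr x|^p-\E|z_j\tr x|^p\big)\Big|^2\le16p^2\sum_j\E\norm{z_j}_2^{2p}.
\]
\end{lemma}
\begin{proof}
Let $\sigma_j$ be independent random signs. By symmetrization \cite[Lemma 6.3]{LT}, the left side is at most $4\E\sup_x|\sum_j\sigma_j|z_j\tr x|^p|^2$. Condition on the $z_j$. The contraction principle \cite[Theorem 4.12]{LT} says that if $\phi_j$ is $L_j$-Lipschitz and $\phi_j(0)=0$, then
\[
\E_\sigma\sup_x\Big|\sum_j\sigma_j\phi_j(z_j\tr x)\Big|^2\le4\,\E_\sigma\sup_x\Big|\sum_j\sigma_jL_jz_j\tr x\Big|^2.
\]
The right side equals $4\sum_jL_j^2\norm{z_j}_2^2$. Take $\phi_j(s)=\min(|s|,\norm{z_j}_2)^p$ and $L_j=p\norm{z_j}_2^{p-1}$.
\end{proof}

\begin{lemma}[Uniform Counting]\label{lem:vc}
Let $z_1,\ldots,z_r\in\R^d$ be independent, with $r\ge d$. With probability at least $1-e^{-8\sqrt{rd}}$, for all $x\in\R^d$ and $s\ge0$,
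\[
\#\{j:|z_j\tr x|>s\}\ge\sum_j\Prob[|z_j\tr x|>s]-Cr^{3/4}d^{1/4}.
\]
\end{lemma}
\begin{proof}
Open halfspaces $H\subset\R^d$ have VC dimension $d+1$. So for any fixed $r$ points, Dudley's bound gives $\E_\sigma\sup_H|\sum_j\sigma_j1_H(z_j)|\le C\sqrt{rd}$ \cite[Section 8.3]{Ve}. For $x\ne0$, the set $\{z:|z\tr x|>s\}$ is a disjoint union of two open halfspaces. By symmetrization, the largest deviation of a count from its mean therefore has expectation at most $C\sqrt{rd}\le Cr^{3/4}d^{1/4}$. Changing one $z_j$ changes this deviation by at most $1$. Apply McDiarmid's inequality with $t=2r^{3/4}d^{1/4}$.
\end{proof}

\subsection{Dilation and Contraction of Weighted Stable Matrices}

We treat dense and sparse projections together. Fix weights $b_{ji}\ge0$ with $\sum_{j\in[r]}b_{ji}=1$ for each $i$. Let $\Pi_{ji}=b_{ji}^{1/p}X_{ji}$, where the $X_{ji}$ are independent copies of $X$. Define
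\[
\gamma_j(y)=\sum_ib_{ji}|y_i|^p,\qquad\Phi(y)=\sum_{j\in[r]}\min\big(\gamma_j(y),1/r\big).
\]
Then $|(\Pi y)_j|^p\sim\gamma_j(y)|X|^p$. Call $y$ a \emph{unit} vector if $\norm y_p=1$. For such $y$ the $\gamma_j(y)$ sum to $1$, and their entropy $H(y)=\sum_j\gamma_j\ln(1/\gamma_j)$ is at most $\ln r$. Terms with $\gamma_j=0$ are omitted. Fix a subspace $V$. By enlarging it, after adding coordinates if $n<d$, we may assume $\dim V=d$. Let $A$ be its Lewis basis and let $z_1,\ldots,z_r$ be the rows of $\Pi A$. These rows are independent.

\begin{lemma}[Bounded Dilation]\label{lem:dilation}
Let $0<\delta<1$. With probability at least $1-\delta$, every unit $y\in V$ satisfies $\norm{\Pi y}_p^p\le C(d/\delta+\ln r)$. For $p=1$, on the same event,
\begin{equation}\label{eq:entropy}
\Big|\,\norm{\Pi y}_1-\tfrac2\pi H(y)\Big|\le C_1d/\delta.
\end{equation}
\end{lemma}
\begin{proof}
Write $z_j=\sum_iX_{ji}v_{ji}$ with $v_{ji}=b_{ji}^{1/p}a_i$, so that $\sum_{i,j}\norm{v_{ji}}_2^p=d$. Let $s>0$. Use a union bound for the summands of norm above $s$, and Chebyshev's inequality for the sum of the others, which are independent and symmetric after truncation. This gives
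\[
\Prob[\norm{z_j}_2>s]\le\sum_i\E\min\Big(\frac{X^2\norm{v_{ji}}_2^2}{s^2},1\Big)\le\sum_i\int_0^12u\,\frac{C\norm{v_{ji}}_2^p}{(su)^p}\,du.
\]
The integral converges because $p<2$. So there is $W=Cd\ge1$ with
\begin{equation}\label{eq:tail}
\sum_j\Prob[\norm{z_j}_2^p>t]\le W/t\qquad\text{for all }t>0.
\end{equation}

Let $M=2W/\delta$. Put $\bar z_j=z_j$ if $\norm{z_j}_2^p\le M$, and $\bar z_j=0$ otherwise. By \eqref{eq:tail}, with probability at least $1-\delta/2$ we have $\bar z_j=z_j$ for all $j$. Also by \eqref{eq:tail},
\[
\sum_j\E\norm{\bar z_j}_2^{2p}\le\int_0^M2t\cdot\frac Wt\,dt=\frac{4W^2}\delta.
\]
By Lemma \ref{lem:sym} and Markov's inequality, with probability at least $1-\delta/2$,
\[
\sup_{\norm x_2\le1}\Big|\sum_j\big(|\bar z_j\tr x|^p-\E|\bar z_j\tr x|^p\big)\Big|\le23W/\delta.
\]
For $\norm x_2\le1$, the variables $\min(|z_j\tr x|^p,M)$ and $|\bar z_j\tr x|^p$ agree unless $\norm{z_j}_2^p>M$, and then they differ by at most $M$. By \eqref{eq:tail}, their expectations, summed over $j$, differ by at most $W$.

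A unit $y=Ax$ has $\norm x_2\le1$, and $\E\min(|z_j\tr x|^p,M)=\gamma_jg(M/\gamma_j)$. Hence, on the two events above, every unit $y\in V$ satisfies
\[
\Big|\,\norm{\Pi y}_p^p-\sum_j\gamma_j\,g(M/\gamma_j)\Big|\le24W/\delta.
\]
By \eqref{eq:g}, the sum is at most $1+C(\ln M+H(y))$. For $p=1$ it is within $1+\ln M$ of $\frac2\pi H(y)$. Since $1+\ln M\le M\le Cd/\delta$, both claims follow.
\end{proof}

\begin{lemma}[Bounded Contraction]\label{lem:contraction}
Let $r\ge d$. With probability at least $1-e^{-8\sqrt{rd}}$, every unit $y\in V$ satisfies $\norm{\Pi y}_p^p\ge c\,\Phi(y)\ln(r/d)-C$.
\end{lemma}
\begin{proof}
Let $\tau=r^{-3/4}d^{-1/4}$. On the event of Lemma \ref{lem:vc},
\[
\norm{\Pi y}_p^p\ge\int_0^\tau\#\{j:|(\Pi y)_j|^p>t\}\,dt\ge\sum_j\E\min(\gamma_j|X|^p,\tau)-C.
\]
For $\gamma,u\ge0$ we have $\min(\gamma u,\tau)\ge\min(\gamma,1/r)\min(u,r\tau)$. So the sum is at least $\Phi(y)g(r\tau)$. Now use $r\tau=(r/d)^{1/4}$ and \eqref{eq:g}.
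\end{proof}

Lemma \ref{lem:contraction} says nothing when $r/d$ is a small constant. For dense matrices we cover that range by a vertex-counting argument, of the kind used for random linear programs.

\begin{lemma}[Few Rows]\label{lem:few}
Let all $b_{ji}=1/r$, and let $r\ge2d$. With probability at least $1-e^{-8r}$, every unit $y\in V$ satisfies $\norm{\Pi y}_p^p\ge c$.
\end{lemma}
\begin{proof}
Put $\zeta_j=r^{1/p}z_j$, so $\zeta_j\tr x\sim\norm{Ax}_pX$. Each $\zeta_j$ almost surely avoids any fixed proper subspace. So almost surely any $d$ of them are linearly independent.

Let $0<\theta<1$. Suppose $\norm{Ax}_p=1$ and $\norm{\Pi Ax}_p^p<\theta^p/4$. Then $J=\{j:|\zeta_j\tr x|\le\theta\}$ has at least $3r/4$ elements. The bounded polytope $\{v:|\zeta_j\tr v|\le\theta\text{ for }j\in J\}$ contains $x$. By convexity it has a vertex $v$ with $\norm{Av}_p\ge1$. This vertex solves $\zeta_j\tr v=\pm\theta$ for $j$ in some $I\subset J$ with $|I|=d$.

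There are at most $4^r$ choices of $J$, $I$ and the signs. For a fixed choice, $v$ is determined by $(\zeta_j)_{j\in I}$. Condition on these vectors. If $\norm{Av}_p\ge1$, each $j\in J\setminus I$ independently satisfies $|\zeta_j\tr v|\le\theta$ with probability at most $\theta$. Since $|J\setminus I|\ge r/4$, the failure probability is at most $4^r\theta^{r/4}$. This is at most $e^{-8r}$ for a small constant $\theta$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:lp}: Upper Bounds}

Take all $b_{ji}=1/r$, and let $L=\ln(r/d)$. Every unit $y$ has $\Phi(y)=1$ and $H(y)=\ln r$. Lemmas \ref{lem:contraction} and \ref{lem:few} together fail with probability at most $2e^{-8\sqrt{rd}}\le\delta/2$. Use the first when $L$ exceeds a large constant and the second otherwise. Apply Lemma \ref{lem:dilation} with $\delta/2$, and note $\ln r\le L+d$. Then with probability at least $1-\delta$, every unit $y\in V$ satisfies
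\[
cL\le\norm{\Pi y}_p^p\le C(d/\delta+L).
\]
Dividing $\Pi$ by $(cL)^{1/p}$ gives $\kappa^p\le C(1+d/(\delta L))$. This is the upper bound in Theorem \ref{thm:lp}.

Now let $p=1$. If $L\le\pi C_1d/\delta$, the bound just proved is at most $Cd/(\delta L)$, as required. Otherwise put $\xi=\pi C_1d/(2\delta L)<\frac12$. By \eqref{eq:entropy} and $\ln r\ge L$, with probability at least $1-\delta$ every unit $y\in V$ has $\norm{\Pi y}_1\in[1-\xi,1+\xi]\cdot\frac2\pi\ln r$. After rescaling, $\kappa\le\frac{1+\xi}{1-\xi}\le1+4\xi$. This proves Theorem \ref{thm:main}(i). \qed

\subsection{Proof of Theorem \ref{thm:fast}: Fast $\ell_1$-Embedding}

Here $p=1$, and $\Pi$ is a block $\Pi_1$ stacked on a block $\Pi_2$, so $\norm{\Pi y}_1=\norm{\Pi_1y}_1+\norm{\Pi_2y}_1$. The block $\Pi_2$ is the sparse Cauchy projection with $R\le r/2$ rows. Each $i\in[n]$ is hashed independently to a uniform bucket $h(i)\in[R]$, and column $i$ holds one Cauchy, in row $h(i)$. Given $h$, this is a weighted stable matrix with $b_{ji}=1[h(i)=j]$. We define $\Phi$ for this matrix, with $R$ in place of $r$.

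\begin{lemma}[Spreading]\label{lem:spread}
Let $V'$ be a subspace of dimension at most $d$. With probability at least $1-17^de^{-R/32}$, every unit $y\in V'$ with $\norm y_2^2\le1/R$ has $\Phi(y)\ge\frac14$.
\end{lemma}
\begin{proof}
Fix such a $y$. We have $\min(\gamma,1/R)\ge\gamma-R\gamma^2/4$ and $\sum_j\E\gamma_j^2\le\norm y_2^2+1/R\le2/R$. So $\E\Phi(y)\ge\frac12$. Changing $h(i)$ changes $\Phi(y)$ by at most $|y_i|$. McDiarmid's inequality gives $\Prob[\Phi(y)<\frac38]\le e^{-R/32}$. Among all such $y$, take a maximal $\frac18$-separated set in the $\ell_1$-norm. By volume comparison it has at most $17^d$ points. Take a union bound over these points, and use $|\Phi(y)-\Phi(y')|\le\norm{y-y'}_1$.
\end{proof}

Fix a large integer $C_0$ and suppose $R\ge C_0d$. Then Lemma \ref{lem:spread} fails with probability at most $0.001$. By Lemmas \ref{lem:dilation} and \ref{lem:contraction}, applied given $h$, with probability at least $0.998$ every unit $y\in V$ satisfies
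\begin{equation}\label{eq:pi2}
\norm{\Pi_2y}_1\le C(d+\ln r),\qquad\text{and}\qquad\norm{\Pi_2y}_1\ge c\ln(R/d)\ \text{ if }\Phi(y)\ge\tfrac18.
\end{equation}
We will choose $R$ and $\Pi_1$ so that, with probability at least $0.99$, every unit $y\in V$ has
\begin{equation}\label{eq:goal}
c\ln(r/d)\le\norm{\Pi y}_1\le C(d+\ln r).
\end{equation}
The theorem then follows by rescaling. Let $S$ denote a \textsf{CountSketch} matrix, in which each column independently has one random sign in a random row. Always $\norm{Sy}_1\le\norm y_1$. Let $C_2$ be a constant that is large in terms of $C_0$.

\paragraph{Case 1: $r\le C_2d^4$.}
Take $R=\lfloor\min(r/2,C_0d^{3/2})\rfloor$. Then $R\ge C_0d$ and $\ln(R/d)\ge c\ln(r/d)$. We construct $\Pi_1$, with at most $r/2$ rows, so that with probability at least $0.997$,
\begin{equation}\label{eq:pi1}
cd\,\norm y_2\le\norm{\Pi_1y}_1\le Cd\,\norm y_1\qquad\text{for all }y\in V.
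\end{equation}
This suffices. If a unit $y$ has $\norm y_2^2\le1/R$, use Lemma \ref{lem:spread} with $V'=V$, and \eqref{eq:pi2}. Otherwise \eqref{eq:pi1} gives $\norm{\Pi_1y}_1\ge cd/\sqrt R\ge cd^{1/4}\ge c\ln(r/d)$.

We use two known $\ell_2$-embeddings. Each preserves all Euclidean norms in a fixed $d$-dimensional subspace, up to a factor $1\pm\frac12$, with probability $0.999$. The first is $S$ with $m\in O(d^2)$ rows \cite{MM,NN}. The second is a subsampled randomized Hadamard transform $F$ on $\R^m$, which has $O((d+\ln m)\ln d)$ rows and costs $O(m\ln m)$ per vector \cite{Tr}.

If $r\ge2m$, take $\Pi_1=dS$. Then \eqref{eq:pi1} follows from $\norm{Sy}_2\le\norm{Sy}_1\le\norm y_1$.

If $r<2m$, take $\Pi_1=GFS$, where $G$ has $k=4\cdot10^5d$ rows of independent standard Gaussians. Condition on $F$ and $S$, and apply Lemma \ref{lem:sym} in an orthonormal basis of $FSV$. The largest deviation of $\norm{Gv}_1$ from $k\sqrt{2/\pi}$, over $v\in FSV$ with $\norm v_2=1$, has second moment at most $16kd$. So it exceeds $k/5$ with probability at most $400d/k=0.001$. Outside that event, $\frac k2\norm v_2\le\norm{Gv}_1\le k\norm v_2$ on $FSV$, which gives \eqref{eq:pi1}. Computing $GFSA$ from right to left takes time $O(\nnz(A)+d^3\ln d)$.

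\paragraph{Case 2: $r>C_2d^4$.}
Take $R=\lfloor r/(10^5d^2)\rfloor$, so that $R/d\ge r^{1/4}\ge C_0$. Take $\Pi_1=(\ln r)S$, where $S$ has $m=\lfloor r/2\rfloor$ rows. The upper bound in \eqref{eq:goal} follows from \eqref{eq:pi2}.

Let $w_i=\norm{a_i}_2$ in the Lewis basis. Then $\sum_iw_i=d$, and $|y_i|\le w_i$ for every unit $y\in V$. Call $i$ \emph{heavy} if $w_i>1/(2R)$, and \emph{light} otherwise. At most $2dR$ indices are heavy. Say that $i$ \emph{collides} if $S$ sends it to the same row as a heavy index other than $i$. The colliding indices have expected total weight at most $2d^2R/m\le10^{-4}$. So with probability at least $0.999$ their total weight is at most $\frac1{10}$. Assume this, and let $y\in V$ be a unit vector.

Suppose the heavy coordinates carry at least half of $\norm y_1$. Deleting the colliding coordinates changes $y$, and hence $Sy$, by at most $\frac1{10}$ in $\ell_1$. Each remaining heavy coordinate is then alone in its row. Thus $\norm{Sy}_1\ge\frac12-\frac2{10}$, and $\norm{\Pi_1y}_1\ge0.3\ln r$.

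Otherwise, let $u$ be the restriction of $y$ to the light coordinates, rescaled so that $\norm u_1=1$. Then $\norm u_2^2\le\norm u_\infty\le1/R$. Apply Lemma \ref{lem:spread}, with $V'$ the restriction of $V$ to the light coordinates, to get $\Phi(u)\ge\frac14$. Since $|y_i|\ge|u_i|/2$ for all $i$, we have $\Phi(y)\ge\frac18$. Now \eqref{eq:pi2} gives $\norm{\Pi_2y}_1\ge c\ln r$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor:basis}: A Well-Conditioned Basis}

We use the standard QR construction, as in \cite[Lemma 2.9(ii)]{MG}. Theorem \ref{thm:fast} gives $\tilde A$ satisfying \eqref{eq:embed} with $r,\kappa\in O(d)$. Factor $\tilde A=QT$, where $Q$ has orthonormal columns, and let $U=AT^{-1}$. Then $\norm U_1\le\norm Q_1\le d\sqrt r$, and $\norm{Ux}_1\ge\norm{Qx}_1/\kappa\ge\norm x_\infty/\kappa$. So $\alpha(U)\le\kappa d\sqrt r\in O(d^{2.5})$. \qed

\section{Proofs: Lower Bounds}

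We prove one bound for large distortion and one for distortion close to $1$, and then combine them.

\subsection{Large Distortion}

\begin{lemma}\label{lem:lowerA}
Let $r\ge2d$ and $\delta\le\frac1{10}$. Every $r\times n$ $(d,\kappa,\delta)$-embedding for $\ell_p$ has
\[
\kappa\ge c\,\min\left\{\Big(\frac d{\delta\ln(r/d)}\Big)^{1/p},\ \Big(\frac nr\Big)^{1/p-1/2}\right\}.
\]
\end{lemma}
\begin{proof}
Put $K=\kappa^p\ge1$ and $\beta=2/p-1\in(0,1]$. Let $h$ be the least power of two with $h^\beta\ge64K$, so $h^\beta<128K$. Put $\tau=Kh$ and $N=\lceil64r\tau\rceil\le Cr\kappa^{2p/(2-p)}$. If $N>n$, the second term of the minimum gives the claim. So assume $N\le n$, and keep only the first $N$ columns of $\Pi$.

Let $k_*$ be the power of two in $[hr/d,2hr/d)$, so $k_*\le N$. For $k\in\{1,2,4,\ldots,k_*\}$ define
\[
\omega_k=\min(1,k/h)^\beta,\qquad\Lambda=\sum_k\omega_k\le\frac1{1-2^{-\beta}}+\log_2\frac{2r}d\le C\ln(r/d).
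\]
It suffices to show $K\Lambda\delta/d>c_0$, where $c_0=10^{-4}$. Suppose not.

\emph{Two test subspaces.} The first is spanned by $d$ independent vectors, each drawn as follows. Pick $k$ with probability $\omega_k/\Lambda$, and put random signs on a uniformly random $k$-subset of $[N]$. The second is the range of an $N\times d$ standard Gaussian matrix $G$. By averaging, we can fix a realization of $\Pi$ whose failure probabilities on the two tests sum to at most $2\delta\le\frac15$.

\emph{The first test bounds the columns.} Let $q_k$ be the probability that a test vector of sparsity $k$ has $\norm{\Pi y}_p^p>Kk$. Let $q=\sum_k\omega_kq_k/\Lambda$. Then $(1-q)^d\ge1-2\delta$, so $q\le3\delta/d$ and $\sum_k\omega_kq_k\le3c_0/K$. Since $\omega_k>1/(128K)$, every $q_k$ is less than $\frac14$.

Let $m_i=\norm{\pi_i}_p^p$, and let $f_k$ be the fraction of $i\in[N]$ with $m_i>Kk$. A random $k$-subset contains such an $i$ with probability at least $1-(1-f_k)^k\ge\frac12\min(1,kf_k)$. In that case one of the two signs of $y_i$ gives $\norm{\Pi y}_p\ge\norm{\pi_i}_p$, by the triangle inequality. So $q_k\ge\frac14\min(1,kf_k)$. As $q_k<\frac14$, we get $kf_k\le4q_k$, and therefore
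\begin{equation}\label{eq:hist}
\sum_k\omega_k\,Kk\,f_k\le12c_0.
\end{equation}
Let $I=\{i:m_i>Kk_*\}$. Since $\omega_{k_*}=1$ and $N\le65rKh$, \eqref{eq:hist} gives $|I|=Nf_{k_*}\le780c_0d<d$. Next let $\psi(m)=m\min(1,m/\tau)^\beta$. If $m\le K$, then $\psi(m)\le Kh^{-\beta}\le\frac1{64}$. If $Kk<m\le2Kk$, then $\psi(m)\le4Kk\,\omega_k$. So \eqref{eq:hist} also gives
\begin{equation}\label{eq:psi}
\sum_{i\notin I}\psi(m_i)\le N\big(\tfrac1{64}+48c_0\big).
\end{equation}

\emph{The second test fails.} Since $|I|<d$, we can choose $x$ with $\norm x_2=1$ orthogonal to the rows of $G$ indexed by $I$, as a function of those rows only. Then $y=Gx$ vanishes on $I$ and has independent standard Gaussian entries elsewhere. By Jensen's inequality and the subadditivity of $u\mapsto u^{p/2}$,
\[
\E|(\Pi y)_j|^p\le\Big(\sum_{i\notin I}\Pi_{ji}^2\Big)^{p/2}\le\sum_{i\notin I,\ m_i>\tau}|\Pi_{ji}|^p+\Big(\sum_{i\notin I,\ m_i\le\tau}\Pi_{ji}^2\Big)^{p/2}.
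\]
For $u\ge0$ we have $u^{p/2}\le\tau+\tau^{-\beta}u$, because $u^{p/2}>\tau$ implies $u^{p/2}=u\,(u^{p/2})^{-\beta}\le u\tau^{-\beta}$. Apply this to the last term, sum over $j$, and use $\norm{\pi_i}_2^2\le m_i^{1+\beta}$. With \eqref{eq:psi} we get
\[
\E\norm{\Pi y}_p^p\le r\tau+\sum_{i\notin I}\psi(m_i)\le N/25.
\]
So $\norm{\Pi y}_p^p<N/2$ with probability at least $0.92$. On the other hand, $N\ge8192d$. Hence $\norm y_p^p$ is a sum of between $0.99N$ and $N$ independent terms, each with mean at least $2/\pi$ and variance at most $3$. By Chebyshev's inequality, $\norm y_p^p\ge N/2$ with probability at least $0.97$. Thus $\Pi$ fails the second test with probability at least $0.89>\frac15$, a contradiction.
\end{proof}

\subsection{Distortion Close to One}

\begin{lemma}\label{lem:lowerB}
Let $r\ge2$, $\delta\le\frac1{10}$, $d/\delta\ge10^5$ and $n\ge r^C$. If there is an $r\times n$ $(d,1+\varepsilon,\delta)$-embedding for $\ell_1$ with $\varepsilon\le1$, then $\varepsilon\ge cd/(\delta\ln r)$.
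\end{lemma}
\begin{proof}
Let $y\in\R^n$ have independent coordinates, each equal to $0$ with probability $\frac12$ and standard Cauchy otherwise. Fix a realization of $\Pi$ that fails on the span of $d$ independent copies of $y$ with probability at most $\delta$. Call a vector $u$ \emph{bad} if it violates $\norm u_1\le\norm{\Pi u}_1\le(1+\varepsilon)\norm u_1$. Let $q=\Prob[y\text{ is bad}]$. Then $(1-q)^d\ge1-\delta$, so $q\le2\delta/d\le2\cdot10^{-5}$. In particular $\Pi\ne0$.

Let $m_i=\norm{\pi_i}_1$, let $\rho_j$ be the $\ell_1$-norm of row $j$, and let $m=\sum_im_i=\sum_j\rho_j$. Given the support of $y$, $(\Pi y)_j$ is a Cauchy of scale at most $\rho_j$. So $|(\Pi y)_j|$ is stochastically dominated by $\rho_j|X|$. This remains true if one coordinate of $y$ is set to zero.

\emph{The columns are large on average.} Put $B=100\ln r$. If $\norm{\Pi y}_1>Bm$, then $\sum_j\min(|(\Pi y)_j|,Bm)\ge Bm$. By Markov's inequality and \eqref{eq:g},
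\begin{equation}\label{eq:B}
\Prob[\norm{\Pi y}_1>Bm]\le\frac1{Bm}\sum_{j:\rho_j>0}\rho_j\,g(Bm/\rho_j)\le\frac{1+\ln B+\ln r}B\le\frac1{10}.
\end{equation}
The sum $\sum_i\min(|y_i|,\sqrt n)$ has mean at least $n\ln n/(2\pi)$ and variance at most $n^{3/2}$. As $n$ is large, $\norm y_1\ge n\ln n/10$ with probability at least $0.9$. Hence some $y$ that is not bad has $n\ln n/10\le\norm y_1\le\norm{\Pi y}_1\le Bm$. For $n\ge r^C$ this forces $m\ge16n$. So $I=\{i:m_i\ge8\}$ satisfies $\sum_{i\in I}m_i\ge m/2$.

\emph{One large coordinate makes $y$ bad.} Put $\lambda=\max(1000,4\varepsilon B)$. Say that $y$ has a \emph{spike} at $i$ if $m_i|y_i|>\lambda m$. This has probability $\frac1\pi\arctan\frac{m_i}{\lambda m}$, which lies between $\frac{m_i}{4\lambda m}$ and $\frac{m_i}{\lambda m}$.

Fix $i\in I$. Let $z$ be $y$ with coordinate $i$ set to zero. Let $v_j=\lambda m|\Pi_{ji}|/m_i$, so $\sum_jv_j=\lambda m$. Consider four events, all independent of $y_i$.
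\begin{enumerate}[label=(\alph*)]\itemsep0pt
\item $z$ is not bad. The law of $z$ is that of $y$ given $y_i=0$, so this fails with probability at most $2q$.
\item $\norm{\Pi z}_1\le Bm$. As in \eqref{eq:B}, this fails with probability at most $\frac1{10}$.
\item $z$ has no spike. This fails with probability at most $1/\lambda$.
\item $\sum_j\min(|(\Pi z)_j|,v_j)\le\lambda m/2$. Since $\min(a,b)\le\sqrt{ab}$ and $\E|X|^{1/2}=\sqrt2$, the sum has mean at most $\sum_j\sqrt{2\rho_jv_j}\le m\sqrt{2\lambda}$. So this fails with probability at most $\sqrt{8/\lambda}\le\frac1{10}$.
\end{enumerate}
All four hold with probability at least $\frac12$. Suppose they do, and suppose there is a spike at $i$. Put $s=|y_i|$ and $t=sm_i/(\lambda m)>1$, so $s|\Pi_{ji}|=tv_j$. In each coordinate use the identity $\frac12(|a+b|+|a-b|)=|a|+|b|-\min(|a|,|b|)$. By (a) and (d),
\[
\tfrac12\big(\norm{\Pi z+s\pi_i}_1+\norm{\Pi z-s\pi_i}_1\big)\ge\norm{\Pi z}_1+sm_i-t\sum_j\min(|(\Pi z)_j|,v_j)\ge\norm z_1+\frac{sm_i}2.
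\]
Since $i\in I$, we have $sm_i/4\ge2s\ge(1+\varepsilon)s$. By (a) and (b), $sm_i/4>\lambda m/4\ge\varepsilon Bm\ge\varepsilon\norm z_1$. So the average above exceeds $(1+\varepsilon)(\norm z_1+s)=(1+\varepsilon)\norm y_1$. Hence $y$ is bad for at least one of the two equally likely signs of $y_i$.

\emph{Conclusion.} For $i\in I$, the event that $y$ is bad and has its only spike at $i$ has probability at least $m_i/(16\lambda m)$. These events are disjoint. So $2\delta/d\ge q\ge1/(32\lambda)$, that is, $\lambda\ge d/(64\delta)>1000$. Therefore $400\,\varepsilon\ln r=\lambda\ge d/(64\delta)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:lp}: Lower Bounds}

Let $L=\ln(r/d)$ and $D=d/(\delta L)\le r/\delta$. For $n\ge(r/\delta)^C$, the minimum in Lemma \ref{lem:lowerA} is its first term, so $\kappa^p\ge c_1D$. Together with $\kappa\ge1$, this gives the lower bound in Theorem \ref{thm:lp}.

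Now let $p=1$ and $d/\delta\ge10^5$. If $\kappa\ge2$, then $\kappa-1\ge\kappa/2\ge c_1D/2$. If $\kappa<2$, then $D<2/c_1$, so $d\le2L/c_1$ and $\ln r=L+\ln d\le CL$. Lemma \ref{lem:lowerB} then gives $\kappa-1\ge cd/(\delta\ln r)\ge cD$. This proves Theorem \ref{thm:main}(ii). \qed

\end{document}
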